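# Off-Grid Log-Sum Line Spectrum Estimation: Local Minimizers with Moderate Gains Are Near-Optimal without Frequency Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical estimators of dense line spectra optimize a non-convex sparsity penalty jointly over frequencies and gains, and can only be expected to reach a local minimizer. We prove that, for the log-sum penalty on $M$ uniform samples, a local minimizer suffices unless its gains are huge. Let $\epsilon$ be the scale of the penalty and $\lambda=M\epsilon^2$ its weight. For arbitrary data, every local minimizer fits as well as any sum of $S$ sinusoids, up to an additive term $O(\lambda S\Lambda^2\log M)$. Here $\Lambda$ is logarithmic in $M$ and in the gains of both configurations, measured in units of $\epsilon$. No separation or cluster structure is assumed. In Gaussian noise, with $\lambda$ a suitable multiple of $\sigma^2\log M$ and with true and estimated gains polynomial in $M$, the squared error is $O(\sigma^2S\log^4M)$ with high probability, and only $O(S\log^3M)$ atoms are significant. Examples show that these conclusions fail on fixed grids, for the atomic norm, and when the estimated gains are unrestricted. The guarantees concern the signal and the model order, not the individual frequencies.

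## I. Introduction

Line spectrum estimation (LSE) arises in array processing, radar and channel estimation. In these applications the sources often come in clusters whose members are closer than the Rayleigh length $1/M$.

Convex methods based on the atomic norm are well understood for separated sources [2], [3]. In that regime they denoise at nearly the minimax rate [4]. For dense spectra, better results are obtained in practice by combining a concave penalty [5] with continuous optimization of the frequencies. Examples are the iterative reweighted method of Fang et al. [6], reweighted atomic norm minimization [7], and the DMRA algorithm of Han, Zeng, Li and Li [1]. These methods are local, whereas the exactness results in [1] and [6] concern global minimizers and noiseless data. The theorem in [1] also assumes that the minimizer itself is well separated.

Existing landscape results do not close this gap. Those for off-grid problems describe a basin around the true parameters [8]–[10]. Those for all local minimizers of a penalized regression require a restricted strong convexity condition [11], which nearly coincident atoms destroy. Without such a condition, Zhang, Wainwright and Jordan [12] constructed designs on which every separable penalty has a bad local minimizer.

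Separation is not needed for recovery of the signal itself. This is known from Fourier interpolation algorithms [13], [14] and from Ostrovskii's convex filtering estimator [15], which is near-minimax without any restriction on the gains. These are specially constructed estimators, and they say nothing about the non-convex objectives above.

We show that stationarity in the frequencies can replace separation. Our contributions are as follows.

1. **Oracle Inequality.** For arbitrary data, every local minimizer of the off-grid log-sum objective competes with every $S$-atom fit. The residual enters with constant one, and the gains enter only logarithmically (Theorem 1).
2. **Near-Minimax Denoising.** In Gaussian noise, all local minimizers with polynomially bounded gains are sparse and near-minimax, provided the true gains are also polynomially bounded (Theorem 2).
3. **Residual Inequality.** Both results follow from an inequality that uses only checkable conditions on the residual (Theorem 3). It also bounds the fit of separated stationary points of the tanh objective of [1] that pass a peak test.
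4. **Limiting Examples.** The off-grid refinement, the non-convexity and the dependence on the estimated gains are each needed (Propositions 1–3).

**Outline:** Section II formulates the problem and Section III states the guarantees. Section IV presents the analysis, Section V the examples, and Section VI concludes. Proofs are in the Appendix.

**Notation:** Throughout, $M\ge10$, $N=(M-1)/2$, and $C,C_1,C_2$ are absolute constants, with $C$ changing from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and total variation for measures. For $\omega\in\mathbb T=[0,1)$, the atom is $a(\omega)=(e^{-2\pi i m\omega})_{m=0}^{M-1}$. A *configuration* $(\boldsymbol\omega,h)$ is a finite list of frequencies and complex gains, with signal $A(\boldsymbol\omega)h=\sum_nh_na(\omega_n)$. With $x=2\pi\omega$, the centered atom is $\tilde a(x)=e^{iNx}a(\omega)=(e^{-ikx})_k$, where $k=-N,-N+1,\dots,N$. The span of the functions $e^{ikx}$ for these $k$ is denoted by $\mathcal V$.

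## II. Problem Description

We observe $y\in\mathbb C^M$ and wish to fit it with few atoms. We relax the $\ell_0$ penalty by the log-sum penalty of [5]:

$$
\mathcal L(\boldsymbol\omega,h)=\|y-A(\boldsymbol\omega)h\|^2+2\lambda\sum_n\log\Big(1+\frac{|h_n|}{\epsilon}\Big),\qquad \lambda=M\epsilon^2 . \tag{1}
$$

As in [1], the frequencies are continuous variables and the number of atoms is free.

**Definition 1 (Local Minimizer).** A configuration $(\hat{\boldsymbol\omega},\hat h)$ with nonzero gains is a *local minimizer* if

- (i) it locally minimizes $\mathcal L$ in its own frequencies and gains, and
- (ii) for each $\omega$, appending an atom at $\omega$ with sufficiently small gain does not lower $\mathcal L$.

We write $\hat y=A(\hat{\boldsymbol\omega})\hat h$ and measure the model order by the effective degrees of freedom

$$
\mathrm{df}=\sum_n\frac{|\hat h_n|}{\epsilon+|\hat h_n|}.
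$$

Since $\sum_n\min(1,|\hat h_n|/\epsilon)\le2\,\mathrm{df}$, at most $2\,\mathrm{df}$ atoms are *significant*, meaning $|\hat h_n|\ge\epsilon$. The remaining atoms have total gain at most $2\epsilon\,\mathrm{df}$.

When $(\hat{\boldsymbol\omega},\hat h)$ is compared with another configuration $(\boldsymbol\omega,h)$, we put

$$
\Lambda=\log\Big(M\Big(1+\frac{\|h\|_1+\|\hat h\|_1}{\epsilon}\Big)\Big). \tag{2}
$$

This quantity does not depend on the distances between frequencies.

## III. Guarantees for Local Minimizers of the Off-Grid Log-Sum Objective

### A. Arbitrary Data

**Theorem 1.** Let $y\in\mathbb C^M$ and $\epsilon>0$. For every local minimizer $(\hat{\boldsymbol\omega},\hat h)$ of (1), and every configuration $(\boldsymbol\omega,h)$ with $S$ atoms and signal $v$,

$$
\|y-\hat y\|^2+2\lambda\,\mathrm{df}+\tfrac12\|\hat y-v\|^2\le\|y-v\|^2+C\lambda S\Lambda^2\log M. \tag{3}
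$$

The proof is given in Appendix A.

Thus a local minimizer solves the $\ell_0$-penalized problem up to a factor $\Lambda^2\log M$ in the price of an atom, with df in place of the exact count. This holds however the minimizer was found.

### B. Gaussian Noise

**Theorem 2.** Let $y=y^r+\eta$, where $y^r\in\mathbb C^M$ is arbitrary and $\eta\sim\mathcal{CN}(0,\sigma^2I)$. Suppose $\lambda\ge400\sigma^2\log M$. With probability at least $1-1/M$, simultaneously for all local minimizers and all configurations with $S$ atoms and signal $v$,

$$
\|\hat y-y^r\|^2+\tfrac\lambda2\,\mathrm{df}\le\|v-y^r\|^2+C\lambda S\Lambda^2\log M. \tag{4}
$$

The proof is given in Appendix D.

Suppose $y^r$ consists of $S$ atoms and $\lambda=400\sigma^2\log M$. If the true and estimated gains have $\ell_1$ norm at most $M^{O(1)}\epsilon$, then

$$
\|\hat y-y^r\|^2=O(\sigma^2S\log^4M),\qquad \mathrm{df}=O(S\log^3M).
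$$

The minimax risk is already of order $\sigma^2S\log(eM/S)$ for frequencies on the DFT grid [15, Eq. (6)]. The bound is therefore optimal up to logarithms.

## IV. Theoretical Analysis

For a vector $r$, let $R(\omega)=a(\omega)^Hr$. We first collect the properties of a local minimizer. The last one is a local version of the classical fact that minimizers of concave penalties are basic solutions [16].

**Lemma 1.** At a local minimizer, with $r=y-\hat y$,

$$
\max_\omega|R(\omega)|\le M\epsilon,\qquad \hat h_n^*R(\hat\omega_n)=\frac{\lambda|\hat h_n|}{\epsilon+|\hat h_n|},\qquad \operatorname{Re}\{\hat h_n^*R'(\hat\omega_n)\}=0. \tag{5}
$$

Moreover, every arc of length at most $\Lambda/M$ contains at most $50\Lambda$ of its atoms.

The central result says that such a residual is almost uncorrelated with any sparse signal near $\hat y$, however strong that signal is.

**Theorem 3.** Let $r\in\mathbb C^M$ be any vector, $(\hat{\boldsymbol\omega},\hat h)$ any configuration, and $(\boldsymbol\omega,h)$ a configuration with $S$ atoms and signal $v$. Put

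$$
\ell_n=|\hat h_nR(\hat\omega_n)|+M^{-1}\big|\operatorname{Re}\{\hat h_n^*R'(\hat\omega_n)\}\big|,
$$

and assume

- (A1) $\max_\omega|R(\omega)|\le M\epsilon$;
- (A2) $\sum_{\hat\omega_n\in I}\ell_n\le100\lambda\Lambda$ for every arc $I$ of length at most $\Lambda/M$.

Then

$$
|\operatorname{Re}r^Hv|\le\tfrac14\|v-\hat y\|^2+C\lambda S\Lambda^2\log M. \tag{6}
$$

The proof is given in Appendix C. It represents $\operatorname{Re}r^Hv$ as the value at the origin of a rational function of degree at most $S$ that is real on the unit circle. Stationarity in the frequencies makes this function, just inside the circle, nearly $i$ times another rational function that is real on the circle. It must therefore be small wherever both vary slowly. The next lemma, in the spirit of Macintyre and Fuchs [17], shows that they do so outside a small set. A Remez-type argument (cf. [18]) then bounds the value at the origin.

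**Lemma 2.** Let $f\not\equiv0$ be a rational function of $e^{iw}$ of degree at most $n$, where $n\ge1$, and let $\varrho>0$. For $x\in[0,2\pi)$ outside a set of measure $Cn\varrho$, the value $f(x)$ is finite and nonzero, and

$$
|f(w)-f(x)|\le|f(x)|/10\quad\text{for all complex }w\text{ with }|w-x|\le\varrho .
$$

The proof is given in Appendix B.

Theorem 3 tolerates inexact stationarity and is not tied to the log-sum penalty.

**Corollary 1.** Consider a stationary point of $\|y-A(\boldsymbol\omega)h\|^2+\lambda_0\sum_n\tanh(|h_n|^2/\epsilon_0)$, where $0\le\lambda_0\le\lambda$ and $\epsilon_0>0$. Suppose its own atoms are at least $1/(2M)$ apart and its residual satisfies (A1). Then (3) holds without the term $2\lambda\,\mathrm{df}$.

The two hypotheses correspond to the merging step of DMRA and to a continuous form of its stopping test. The comparison signal need not be separated. Unlike Theorem 1, the corollary does not bound the model order.

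## V. Limiting Examples

The three propositions below are proved in Appendix E. In the first two, Gaussian noise and a polynomial amplitude $B$ give a squared error of order $M\sigma^2$, so essentially no denoising takes place.

### A. Fixed Grids

**Proposition 1.** Fix the frequencies in (1) to any finite grid containing the DFT grid. Let $y^r=Ba(1/(2M))$ and $y=y^r+\eta$, with $B\ge2M^2\epsilon+\sqrt M\|\eta\|$. Then the objective has a local minimizer in the gains with $M$ significant atoms, all of modulus at most $B+\|\eta\|$, and with $\|\hat y-y^r\|\ge\|\eta\|-\epsilon$.

Refining the grid does not help, even for one source that lies on the refined grid.

### B. The Atomic Norm

Let $\|v\|_{\mathcal A}$ be the least $\|h\|_1$ over configurations with signal $v$. Let $\eta^\circ$ denote $\eta$ without its first and last entries.

**Proposition 2.** Let $\delta=\pi/(4N)$, $y^r=B(\tilde a(\delta)-\tilde a(-\delta))$ and $y=y^r+\eta$, with $B\ge600M^2\|\eta\|$. For every $\tau>0$, the minimizer $\hat y$ of $\frac12\|y-v\|^2+\tau\|v\|_{\mathcal A}$ satisfies

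$$
\|\hat y-y^r\|\ge\|\eta^\circ\|-\|\eta\|/4 .
$$

These two sources are about half a Rayleigh length apart.

### C. Very Large Gains

**Proposition 3.** Let $\epsilon=1$ and let $M$ be sufficiently large. The data $y_k=M^4(M/2-2k^2)$, $k=-N,\dots,N$, lie within distance $1$ of a three-atom signal with $\|h\|_1\le9M^{14}$. Nevertheless, (1) has a local minimizer with $M-2$ significant atoms.

Theorem 1 is therefore false if $\|\hat h\|_1$ is omitted from (2). Conversely, the theorem forces this minimizer to have gains as large as $\exp(c\sqrt{M/\log M})$ for some $c>0$.

## VI. Conclusion

For uniformly sampled line spectra, every local minimizer of the off-grid log-sum objective with moderate gains is a near-optimal sparse fit, whatever the spacing of the sources. The size of the estimated gains can be read from the output, so a bad local minimizer reveals itself.

We have not bounded the running time of any algorithm or the errors of individual frequencies. The constants are not optimized, and the best power of $\Lambda$ remains open.

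## Appendix

### A. Proofs of Lemma 1, Theorem 1 and Corollary 1

*Lemma 1.* Appending a gain $g$ at $\omega$ changes $\mathcal L$ by

$$
-2\operatorname{Re}\{g^*R(\omega)\}+2M\epsilon|g|+O(|g|^2).
$$

This gives the first relation in (5). The other two follow by differentiating in $\hat h_n$ and $\hat\omega_n$.

Put $K=\lceil24\Lambda\rceil\le25\Lambda$. Suppose that $2K+1$ atoms lie in an arc of length at most $\Lambda/M$ with center $\omega_0$. Write $\theta_n=\hat h_n/|\hat h_n|$ for these atoms. There is a real unit vector $\xi$ solving the $2K$ real equations

$$
\sum_n\xi_n\theta_n(\hat\omega_n-\omega_0)^k=0,\qquad 0\le k<K.
$$

By Taylor's theorem, each entry of $z=\sum_n\xi_n\theta_na(\hat\omega_n)$ has modulus at most

$$
\sqrt{2K+1}\,(\pi\Lambda)^K/K!\le\sqrt{2K+1}\,e^{-K}.
$$

The second derivative of $\mathcal L$ along $\hat h_n+s\xi_n\theta_n$ at $s=0$ is

$$
2\|z\|^2-2\lambda\sum_n\frac{\xi_n^2}{(\epsilon+|\hat h_n|)^2}\le2M\big[(2K+1)e^{-2K}-e^{-2\Lambda}\big]<0 .
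$$

This contradicts local minimality. ∎

*Theorem 1.* By Lemma 1, $\ell_n\le\lambda$, conditions (A1) and (A2) hold, and $\operatorname{Re}r^H\hat y=\lambda\,\mathrm{df}$. Expanding $y-v=r-(v-\hat y)$ gives

$$
\|r\|^2+\|v-\hat y\|^2+2\operatorname{Re}r^H\hat y=\|y-v\|^2+2\operatorname{Re}r^Hv. \tag{7}
$$

Now apply (6). ∎

*Corollary 1.* Put $s_n=|\hat h_n|^2/\epsilon_0$. Stationarity gives $\operatorname{Re}\{\hat h_n^*R'(\hat\omega_n)\}=0$ and

$$
\hat h_n^*R(\hat\omega_n)=\lambda_0s_n\operatorname{sech}^2s_n\in[0,\lambda].
$$

An arc of length $\Lambda/M$ contains at most $2\Lambda+1$ atoms, so (A2) holds. Also $\operatorname{Re}r^H\hat y\ge0$. Apply (6) and (7). ∎

### B. Proof of Lemma 2

We use Kolmogorov's weak-type estimate. If $H$ is rational, with $\operatorname{Re}H\ge0$ in the unit disc and $H(0)\ge0$, then

$$
|\{x:|H(e^{ix})|\ge\kappa\}|\le4\pi H(0)/\kappa. \tag{8}
$$

Indeed, $\operatorname{Re}\{H/(H+\kappa)\}$ is bounded, harmonic and nonnegative, and it is at least $1/2$ where $|H|\ge\kappa$.

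We may assume $n\varrho\le10^{-3}$, since otherwise the lemma is trivial. Write $f=c\prod_j(\zeta-\zeta_j)^{\pm1}$, with $\zeta=e^{iw}$ and at most $n$ factors of each sign. For $z=e^{ix}$ and $|w-x|\le\varrho$ we have $|\zeta-z|\le2\varrho$.

Discard the $x$ for which $|z-\zeta_j|\le4\varrho$ for some $j$. These form a set of measure at most $Cn\varrho$. For the remaining $x$,

$$
\Big|\log\frac{f(w)}{f(x)}\Big|\le2n\varrho+\varrho\Big|\sum_j\pm\frac{z+\zeta_j}{z-\zeta_j}\Big|+4\varrho^2\sum_j\frac1{|z-\zeta_j|^2}.
$$

The last term has integral at most $Cn\varrho$ over these $x$. It is therefore at most $0.04$ outside a set of measure $Cn\varrho$.

Split the middle sum into four groups, according to the sign and to whether $|\zeta_j|\ge1$. Up to sign and conjugation, each group is the boundary value of a function $H$ as in (8), with $H(0)\le n$. So the middle term is also at most $0.04$ outside a set of measure $Cn\varrho$. The total is then less than $\log1.1$. ∎

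### C. Proof of Theorem 3

By scaling, take $\epsilon=1$ and $\lambda=M$. Assume $S\ge1$, and put $d=v-\hat y$ and $\alpha=M^{-1}\operatorname{Re}r^Hv$. We must show

$$
|\alpha|\le\frac{\|d\|^2}{4M}+CS\Lambda^2\log M. \tag{9}
$$

Condition (A1) gives $\|r\|\le M$, and (A2) gives $\sum_n\ell_n\le100M(M+\Lambda)$. Hence

$$
|\alpha|\le100(M+\Lambda)+\|d\|\le102M+100\Lambda+\|d\|^2/(8M).
$$

This proves (9) if $|\alpha|\ge204M$. If $|\alpha|<204M$ and $\Lambda\ge M/1000$, then (9) is trivial. We therefore assume $|\alpha|<204M$ and $\Lambda<M/1000$, and set

$$
t=20\Lambda/N,\qquad\text{so that}\qquad 1/M\le t\le1/20 .
$$

**Step 1: A factorization.** Let $x_n=2\pi\omega_n$. On $[0,2\pi)$ define

$$
p(x)=\frac{e^{-iNx}}{M}R\Big(\frac{x}{2\pi}\Big),\qquad E(x)=e^{-iNx}\sum_{m=0}^{M-1}d_me^{imx},\qquad \mu=\sum_nh_ne^{-iNx_n}\delta_{x_n}.
$$

Define $\hat\mu$ from $(\hat{\boldsymbol\omega},\hat h)$ in the same way. Then $p\in\mathcal V$ and $|p|\le1$, so $|p'|\le N$ by Bernstein's inequality. Also $\alpha=\operatorname{Re}\int\bar p\,d\mu$.

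The measure

$$
\nu=\mu-\hat\mu-E\,dx/2\pi
$$

annihilates $\mathcal V$, and $\|\nu\|\le(1+\sqrt M)(\|h\|_1+\|\hat h\|_1)\le e^\Lambda$. Let the subscripts $1$ and $2$ denote real and imaginary parts. Since $\mathcal V$ is closed under conjugation, $p_1,p_2\in\mathcal V$, and $\nu_1,\nu_2$ annihilate $\mathcal V$.

For $\operatorname{Im}w>0$, $\zeta=e^{iw}$ and $z=e^{ix}$, define the Cauchy transform

$$
\mathcal C\rho(w)=\frac12\int\cot\frac{x-w}2\,d\rho(x)=\int\Big(\frac i2+\frac{i\zeta}{z-\zeta}\Big)d\rho(x).
$$

Any $f\in\mathcal V$ has the form $e^{-iNx}P(z)$ with $\deg P<M$. The function $e^{-iNx}(P(z)-P(\zeta))/(z-\zeta)$ also lies in $\mathcal V$. Consequently,

$$
\mathcal C(f\nu_l)(w)=e^{iNw}f(w)\,s_l(w),\qquad s_l(w)=i\zeta\int\frac{e^{-iNx}}{z-\zeta}\,d\nu_l(x),
$$

and $|s_l(w)|\le e^\Lambda/\operatorname{Im}w$.

Put $u_k(w)=e^{iNw}p_k(w)$. This is a polynomial in $\zeta$, so $|u_k|\le1$ in the upper half-plane. For $k,l\in\{1,2\}$ we obtain

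$$
X_{kl}:=\mathcal C(p_k\nu_l)=u_ks_l,\qquad X_0:=\frac1N\mathcal C(p_1'\nu_1+p_2'\nu_2)=\frac1N\sum_j(u_j'-iNu_j)s_j. \tag{10}
$$

Let $F_{kl}$ and $F_0$ be the same transforms with $\mu$ in place of $\nu$, and put $T=F_{11}+F_{22}$. These functions are rational in $\zeta$, of degree at most $S$, and real for real $w$. Moreover, $T=i\alpha/2$ at $\zeta=0$.

**Step 2: The remainders.** For real $x$, let $D_x$ be the closed disc with center $w_0=x+2it$ and radius $t$. Put

$$
\beta(x)=M+\max_\iota\sup_{D_x}|X_\iota-F_\iota|,
$$

where $\iota$ runs over the five indices in (10). Each $F_\iota-X_\iota$ is the Cauchy transform of an atomic part, coming from $\hat\mu$, plus a density, coming from $E$.

The atomic part has mass at most $\ell_n/M$ at the $n$-th estimated atom. For the indices $kl$ this is immediate. For the index $0$, the mass is

$$
\frac1{NM}\Big|\operatorname{Re}\Big\{\hat h_n^*\Big(\frac{R'(\hat\omega_n)}{2\pi}-iNR(\hat\omega_n)\Big)\Big\}\Big|\le\frac{\ell_n}M .
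$$

This is where stationarity in the frequencies enters. By (A2), each arc of length $t$ carries mass at most $C\Lambda$. On $D_x$, the kernel at a point at circular distance $s$ from $x$ is at most $C/(t+s)$. The atomic part therefore contributes at most $C(\Lambda/t)\log(1/t)\le CM\log M$.

The density is bounded by $|E|/2\pi$. By Parseval's identity, its transform $H$ has mean square at most $\|d\|^2$ on each horizontal line. By subharmonicity,

$$
\sup_{D_x}|H|^2\le\frac1{\pi t^2}\iint_{|w-w_0|<2t}|H|^2 .
$$

Integrating in $x$, we conclude that

$$
\beta(x)\le C_1M\log M+\gamma(x),\qquad \int_0^{2\pi}\gamma(x)^2dx\le C\|d\|^2 \tag{11}
$$

for some function $\gamma\ge0$.

**Step 3: $T$ is small at most points.** For $F_{kl}\not\equiv0$ and $j=3-k$, define

$$
G_{kl}=F_0-\frac1N\Big(\frac{F_{jl}}{F_{kl}}\Big)'F_{kj}.
$$

This is rational of degree at most $6S$, and real for real $w$. Apply Lemma 2 with $\varrho=3t$ to each of $T$, $F_{kl}$, $G_{kl}$ that is not identically zero. Call $x$ *good* if it avoids all the exceptional sets. The other points form a set of measure at most $CSt$. We claim that

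$$
|T(x)|\le20\beta(x)\quad\text{for good }x. \tag{12}
$$

Suppose not, and write $\beta=\beta(x)$. Choose $k,l$ maximizing $\Gamma=|F_{kl}(x)|$, so that $\Gamma>10\beta$, and let $j=3-k$. On $D_x$ we have $|F_{kl}|\ge0.9\Gamma$ and $|X_{kl}|\ge0.8\Gamma$. All four entries of $F$ are at most $1.1\Gamma$ there, and those of $X$ are at most $1.2\Gamma$.

It follows that $|u_k|=|X_{kl}|/|s_l|\ge Mte^{-\Lambda}\ge e^{-\Lambda}$ on $D_x$. Thus $-\log|u_k|$ is harmonic there, with values in $[0,\Lambda]$. Harnack's gradient bound gives

$$
|u_k'(w_0)/u_k(w_0)|\le2\Lambda/t=N/10. \tag{13}
$$

Since $u_j/u_k=X_{jl}/X_{kl}$, identity (10) can be rewritten as

$$
X_0=\Big(\frac{u_k'}{Nu_k}-i\Big)(X_{11}+X_{22})+\frac1N\Big(\frac{X_{jl}}{X_{kl}}\Big)'X_{kj}. \tag{14}
$$

On $D_x$ we have $|X_{jl}/X_{kl}-F_{jl}/F_{kl}|\le4\beta/\Gamma$ and $|F_{jl}/F_{kl}|\le2$. Cauchy's estimate then gives, at $w_0$,

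$$
\Big|\Big(\frac{X_{jl}}{X_{kl}}\Big)'X_{kj}-\Big(\frac{F_{jl}}{F_{kl}}\Big)'F_{kj}\Big|\le\frac{7\beta}t\le N\beta .
$$

Replacing $X$ by $F$ in (14) and using (13), we obtain

$$
|G_{kl}(w_0)+i(1+\theta_1)T(w_0)|\le5\beta,\qquad|\theta_1|\le0.1 .
$$

Because $x$ is good, $G_{kl}(w_0)=(1+\theta_2)G_{kl}(x)$ and $T(w_0)=(1+\theta_3)T(x)$, with $|\theta_2|,|\theta_3|\le0.1$. Hence

$$
|G_{kl}(x)+i(1+\theta)T(x)|\le6\beta,\qquad|\theta|\le1/2 .
$$

Both $G_{kl}(x)$ and $T(x)$ are real. Taking imaginary parts gives $|T(x)|\le12\beta$, a contradiction. This proves (12).

**Step 4: The value at the origin.** Let $g(\xi)=\log|\xi+\sqrt{\xi^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. It is continuous and subharmonic on $\mathbb C$, and vanishes on $[-1,1]$. It satisfies $g(\xi)\le\log(1+2|\xi|)$, and $g(i\xi)=\operatorname{arsinh}|\xi|$ for real $\xi$.

Put $b=C_2M\log M$ with $C_2\ge\max(40C_1,102)$. Let $\Delta(x)$ be the circular distance from $x$ to $\{x_n\}$. We have $|T(x+is)|\le C\|h\|_1/\Delta(x)$ for all $s\ge0$. The sub-mean inequality in the $\zeta$-disc and dominated convergence therefore give

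$$
\operatorname{arsinh}\frac{|\alpha|}{2b}\le\frac1{2\pi}\int_0^{2\pi}g\big(T(x)/b\big)\,dx. \tag{15}
$$

At a good point, (11) and (12) give $|T|/b\le\frac12+20\gamma/b$. Since $T(x)$ is real, the integrand vanishes unless $\gamma>b/40$. In that case it is at most $80\gamma/b\le3200\gamma^2/b^2$. The good points thus contribute at most $C\|d\|^2/b^2$.

At the other points, use $|T(x)|\le e^\Lambda/\Delta(x)$ and $bt\ge2$. The integrand is at most $\Lambda+1+\log^+(t/\Delta(x))$. These points have measure at most $CSt$, and $\int\log^+(t/\Delta)\,dx\le2St$. So they contribute at most $CSt\Lambda$.

Finally, $|\alpha|/2b\le1$, so the left side of (15) is at least $|\alpha|/4b$. Therefore

$$
|\alpha|\le CbSt\Lambda+C\|d\|^2/b,
$$

with $C$ independent of $C_2$. Fix $C_2$ so large that $C/b\le1/(4M)$. Since $bt=O(\Lambda\log M)$, this proves (9). ∎

### D. Proof of Theorem 2

We first show that, with probability at least $1-1/M$, every signal $z$ with $k$ atoms satisfies

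$$
\operatorname{Re}\eta^Hz\le\tfrac14\|z\|^2+48k\sigma^2\log M\le\tfrac14\|z\|^2+\tfrac\lambda8k. \tag{16}
$$

The perturbation step below is a discrete analogue of the frequency-shifting lemma in [14].

It suffices to treat $1\le k\le M$. Identify vectors with polynomials of degree less than $M$. For a $k$-tuple of frequencies, with repetitions allowed, let $\Pi$ project onto the orthogonal complement of the multiples of $\prod_n(\zeta-\zeta_n)$, where $\zeta_n=e^{2\pi i\omega_n}$. Its range has dimension $k$ and contains the corresponding atoms.

If $P(\zeta_1)=0$, the coefficients of $P/(\zeta-\zeta_1)$ are partial sums of those of $P$ with unimodular weights. Hence $\|P/(\zeta-\zeta_1)\|\le M\|P\|$. Replacing $P$ by $P\cdot(\zeta-\zeta_1')/(\zeta-\zeta_1)$, and conversely, shows that moving $\zeta_1$ to $\zeta_1'$ changes $\Pi$ by at most $M|\zeta_1-\zeta_1'|$ in operator norm. Rounding all frequencies to multiples of $M^{-3}$ therefore gives a projector $\Pi'$ with $\|\Pi-\Pi'\|\le\pi/M$.

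For fixed $\Pi'$ we have $\mathbb E\exp(\|\Pi'\eta\|^2/2\sigma^2)=2^k$. A union bound shows that $\|\Pi'\eta\|^2\le12k\sigma^2\log M$ for all $k\le M$ and all rounded tuples, except with probability $\sum_{k\ge1}(2/M^3)^k\le1/M$. The case $k=M$ bounds $\|\eta\|$ itself. As $M\ge10$, it follows that $\|\Pi\eta\|^2\le48k\sigma^2\log M$ for every tuple. This gives (16).

Fix such an $\eta$ and apply Maurey's sampling argument [19]. Independently replace each gain with $|\hat h_n|<\epsilon$ by $\epsilon\hat h_n/|\hat h_n|$ with probability $|\hat h_n|/\epsilon$, and by $0$ otherwise. Let $z$ be the resulting signal minus $v$. Then

$$
\mathbb Ez=\hat y-v,\qquad \mathbb E\|z\|^2\le\|\hat y-v\|^2+2\lambda\,\mathrm{df},
$$

and the expected number of atoms of $z$ is at most $S+2\,\mathrm{df}$. Averaging (16) gives

$$
2\operatorname{Re}\eta^H(\hat y-v)\le\tfrac12\|\hat y-v\|^2+\tfrac32\lambda\,\mathrm{df}+\tfrac14\lambda S .
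$$

Combine this with (3) and the identity

$$
\|y-\hat y\|^2-\|y-v\|^2=\|y^r-\hat y\|^2-\|y^r-v\|^2-2\operatorname{Re}\eta^H(\hat y-v)
$$

to obtain (4). ∎

### E. Proofs of Propositions 1–3

*Proposition 1.* Put $b_k=a(k/M)^Hy/M$. Since $|a(k/M)^Ha(1/(2M))|\ge1$, we have $2M\epsilon\le|b_k|\le B+\|\eta\|$.

Minimize (1) over gains supported on the DFT grid. The problem separates by orthogonality. Its solution satisfies $0<|\hat h_k|\le|b_k|$ and

$$
|b_k-\hat h_k|=\epsilon^2/(\epsilon+|\hat h_k|)\le\epsilon .
$$

Thus $\epsilon+|\hat h_k|\ge2M\epsilon$, so all $M$ atoms are significant and $|b_k-\hat h_k|\le\epsilon/(2M)$.

It follows that $\|y-\hat y\|\le\epsilon/2$ and $\max|R|<M\epsilon$. By this strict inequality, near $\hat h$ any small gains at the other grid points increase the objective. Hence $\hat h$ is a local minimizer on the whole grid, and the error bound follows from the triangle inequality. ∎

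*Proposition 2.* Let $x_j=(2j-1)\pi/(2N)$ for $1\le j\le2N$. For $f\in\mathcal V$, partial fractions give

$$
\frac{f(x)}{\cos Nx}=\text{const}+\frac1{2N}\sum_j(-1)^jf(x_j)\cot\frac{x-x_j}2 .
$$

Subtracting the values at $\pm\delta$ yields

$$
y^r=B\sum_j(-1)^{j-1}b_j\tilde a(x_j),\qquad b_j=\frac{\cos N\delta\,\sin\delta}{N(\cos\delta-\cos x_j)}\ge\frac1{2M^2}.
$$

Testing against $\sin Nx$, which equals $(-1)^{j-1}$ at $x_j$, shows that $\|y^r\|_{\mathcal A}=B\sum_jb_j$.

Put $d=y^r-\hat y$. We may assume $\eta\ne0$ and $\|d\|\le\|\eta\|$, so that $\hat y\neq0$. Optimality gives $y-\hat y=\tau q$, where $Q(x)=\tilde a(x)^Hq$ satisfies $\max|Q|=1$, and $\operatorname{Re}q^H\hat y=\|\hat y\|_{\mathcal A}$. The DFT expansion gives $\|d\|_{\mathcal A}\le\|d\|$. Hence

$$
\frac{B}{4M^2}\sum_j|Q(x_j)-\sin Nx_j|^2\le\|y^r\|_{\mathcal A}-\operatorname{Re}q^Hy^r\le2\|\eta\| .
$$

On the nodes $x_j$, the functions $e^{ikx}$ with $|k|<N$ are orthogonal to each other and to $e^{\pm iNx}$. Therefore $\|q^\circ\|^2\le9M\|\eta\|/B$.

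Also $\|q\|\ge M^{-1/2}$ and $\tau\|q\|\le2\|\eta\|$, so $\tau\le2\sqrt M\|\eta\|$. Thus $\|\tau q^\circ\|\le\|\eta\|/4$. The claim follows from $d=\tau q-\eta$. ∎

*Proposition 3.* Put $B=M^4$ and $n=M-2$. Identify a vector with the linear functional on $\mathcal V$ under which $\tilde a(x)$ is evaluation at $x$. Then $|z(f)|\le\|z\|\max|f|$, and

$$
y(f)=B\big(2f''(0)+\tfrac M2f(0)\big).
$$

Replacing $f''(0)$ by the central second difference with step $M^{-5}$ gives the stated three-atom approximation.

For a polynomial $P(s)=\sum_kP_ks^k$ of degree less than $M$, put $f_P(x)=\sin^{M-1}(x/2)\,P(\cot(x/2))\in\mathcal V$. Taylor expansion at $0$ gives

$$
y(f_P)=B\big(P_{n-1}+\tfrac12P_{n+1}\big).
$$

Consider signals $\sum_{j=1}^nc_j\tilde a(x_j)$ for which $t_j=\cot(x_j/2)$ satisfies $\sum_jt_j^2\le2$. The objective attains a minimum over this set, since the nodes range over a compact set and the penalty is coercive.

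Let $Q(s)=\prod_j(s-t_j)$. For $P=Q/(s-t_j)$, $P=Q$ and $P=sQ$, we have $|f_P|\le\prod_j(1+t_j^2)^{1/2}\le3$. Testing the residual $r$ against these functions gives, with $\kappa=3\|r\|/B$,

$$
\Big|\frac{c_jQ'(t_j)}{B(1+t_j^2)^N}-1\Big|\le\kappa,\qquad\Big|\sum_jt_j\Big|\le\kappa,\qquad\Big|\sum_jt_j^2-1\Big|\le2\kappa+\kappa^2. \tag{17}
$$

For distinct nodes these $M$ polynomials form a basis. So (17) with $\kappa=0$ conversely implies $r=0$.

Equally spaced nodes give such an exact fit with gains at most $e^{CM\log M}$. The minimizer therefore has $\|r\|^2\le CM^3\log M$, and so $\kappa\le CM^{-2}$. By (17), its nodes are distinct and $\sum_jt_j^2<2$. The test with $P=Q/(s-t_j)$ also gives $|c_j|\ge B(1-\kappa)/3\ge1$. Thus it satisfies Definition 1(i) and has $M-2$ significant atoms.

Now translate its nodes by $O(\kappa)$ and dilate them by $1+O(\kappa)$, so that $\sum_jt_j=0$ and $\sum_jt_j^2=1$. Choose the gains that give an exact fit. By (17), each gain grows by a factor at most $e^{CM\kappa}$, so the penalty grows by at most $CM^3\kappa$.

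Minimality gives $\|r\|^2\le CM^3\|r\|/B$, and hence $\|r\|\le C/M$. Therefore $\max|R|<M$, which implies Definition 1(ii). ∎
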